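\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm,a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\zz}{\mathfrak z}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\LL}{LL}

\begin{document}

\title{Adaptive pointwise forecasting in time-inhomogeneous GARCH models without ergodicity or identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a finite-sample oracle inequality for the volatility forecast of a GARCH($p,q$) model whose coefficients change arbitrarily over time. If the model nearly holds for the last $m$ observations, with $m$ unknown, and the volatility has not collapsed exponentially during that period, then the normalized forecast error and the error of the ARCH($\infty$) coefficients are of order $\sqrt{\log\log m/m}$ with prescribed probability. The iterated logarithm is shown to be necessary. The result is uniform over the parameter set, which may contain unidentified, boundary, integrated and explosive models. The innovations need four conditional moments, and the critical values are explicit. The earlier oracle result of \v C\'\i\v zek, H\"ardle and Spokoiny bounds a logarithmic moment of an in-sample loss, under an ergodicity condition and exponential moments, and pays the logarithm of the sample size for adaptation.
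\end{abstract}

\section{Introduction}

Volatility forecasts are usually computed from an ARCH or GARCH model (Engle, 1982; Bollerslev, 1986) fitted to a stretch of past returns. Markets change, so the coefficients can be trusted to stay constant only over a limited and unknown period. The forecaster therefore has to decide how far back to look.

Mercurio and Spokoiny (2004) and Spokoiny (2009) made this decision from the data for a locally constant volatility. \v C\'\i\v zek, H\"ardle and Spokoiny (2009), cited below as CHS, carried the idea over to GARCH-type models. They choose among intervals $I_0\subset\dots\subset I_K$ of lengths $m_k$ that end at the present time. Suppose that the expected Kullback--Leibler distance between the data and a parametric model on $I_k$ is at most $\Delta$. Their main result, Theorem 4.4, states that their adaptive estimate $\widehat\theta$ satisfies
\begin{equation}\label{chs}
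\E\log\Bigl(1+\frac{|L_{I_k}(\widetilde\theta_{I_k})-L_{I_k}(\widehat\theta)|^r}{\mathfrak R_r}\Bigr)
\le\rho_0+\Delta+\log\Bigl(1+\frac{\zz_k^r}{\mathfrak R_r}\Bigr).
\end{equation}
Here $L_I$ is the Gaussian log-likelihood on $I$, $\widetilde\theta_I$ is its maximizer, $\mathfrak R_r$ is a parametric risk bound and $\rho_0$ is a tuning constant. The critical values $\zz_k$ supplied by their Theorem 3.1 are of order $\log m_K$.

The loss in (\ref{chs}) is computed inside the sample, so it does not bound the forecast error. To read it as a bound on the coefficients one needs a nonsingular information matrix, which is not available when an ARCH coefficient is near zero or the order is too large (Andrews, 2001). The loss may be as large as $e^{\Delta/r}\log m_K$. Moreover, the theory assumes a form of ergodicity and an exponential moment of the squared innovations, and the critical values depend on the unknown parameter.

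Other work addresses parts of the problem. Dahlhaus and Subba Rao (2006), Fryzlewicz et al.\ (2008) and Karmakar et al.\ (2022) give asymptotic theory for smoothly varying ARCH and GARCH coefficients at a given bandwidth. Dahlhaus and Richter (2023) select local bandwidths for moments of locally stationary processes, at a logarithmic price. Mazzetto and Upfal (2023) and Huang and Wang (2025) prove finite-sample guarantees for window selection with independent observations, the former at an iterated-logarithm price. Li et al.\ (2026) justify bootstrap thresholds for risk forecasts asymptotically. For constant coefficients, explosive GARCH(1,1) is treated asymptotically by Jensen and Rahbek (2004) and Francq and Zako\"\i an (2012), and Stamouli et al.\ (2024) obtain finite-sample rates for identifiable ARMA models. We know of no earlier oracle inequality for the forecast of a time-inhomogeneous GARCH model at a given time.

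We construct an estimate that satisfies such an inequality (Theorem~\ref{main}). It bounds the out-of-sample error and the error of all ARCH($\infty$) coefficients. No stationarity, identifiability or moment of the returns is assumed. At a fixed confidence level, the squared error multiplied by $m_k$ is of order $\Delta+\log\log m_k$, and a second choice of critical values gives polynomial moments. Lower bounds match the price of adaptation in both cases. The likelihood loss in (\ref{chs}) is also reduced from order $\log m_K$ to order $\log\log m_k$, in probability. In exchange we use a different procedure, a monotone link function, and an observable condition that excludes an exponential collapse of the volatility.

Several ingredients are borrowed. We intersect confidence sets as in Lepski (1990) and Goldenshluger and Nemirovski (1997). The sets invert moment conditions, as is common under weak identification (Stock and Wright, 2000). Self-weighting follows Ling (2007) and Fryzlewicz et al.\ (2008), and the truncation of vectors follows Catoni and Giulini (2018). Clearing the denominators of two rational filters is the classical argument for persistent excitation (Ljung, 1999, Chapter 13), and martingale small-ball bounds were used by Simchowitz et al.\ (2018). The new steps are Theorem~\ref{filter}, a weighted pathwise inequality that reduces GARCH($p,q$) to one observable matrix of size $p+q+1$, and Theorem~\ref{excite}, which bounds that matrix from below without any stability assumption.

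Section~\ref{Smodel} introduces the models and Section~\ref{Sproc} the procedure. Section~\ref{Stheory} contains the oracle result and the lower bounds. Section~\ref{Sappl} applies the result to time-varying coefficients. All proofs are in the Appendix.

\section{Parametric approximations of the volatility}\label{Smodel}

We observe $Y_t=\sigma_t\eps_t$, $t=1,\dots,T$, adapted to a filtration $(\F_t)$. The volatility $\sigma_t$ is $\F_{t-1}$-measurable and need not follow any model. Put $Z_t=h(Y_t)$ for $t\ge1$ and $Z_t=0$ for $t\le0$. As in CHS, $\sigma_t^2$ is approximated by
\begin{equation}\label{model}
v_t(\theta)=g(X_t(\theta)),\qquad
X_t(\theta)=\omega+\sum_{i=1}^p\alpha_iZ_{t-i}+\sum_{j=1}^q\beta_jX_{t-j}(\theta),
\end{equation}
where $p,q\ge1$ and $\theta=(\omega,\alpha,\beta)$. The known functions $h$ and $g:[0,\infty)\to[0,\infty)$ satisfy
\[
0\le h(y)\le y^2,\qquad 0<\underline g\le\frac{g(x)-g(x')}{x-x'}\le\overline g<\infty\quad(x\ne x').
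\]
The GARCH case is $g(x)=x$, $h(y)=y^2$. The parameter set $\Theta$ is any compact set on which $\omega>0$, $\alpha_i\ge0$, $\beta_j\ge0$ and $\sum_j\beta_j<1$. There is no restriction on $\sum_i\alpha_i+\sum_j\beta_j$. We use two conditions on the data.
\begin{description}
\item[(A1)] $\E(\eps_t^2\mid\F_{t-1})=1$ and $\E(\eps_t^4\mid\F_{t-1})\le\kappa$ for a known $\kappa$.
\item[(A2)] For some $\underline\sigma,\nu>0$ we have $\sigma_t\ge\underline\sigma$ and $\P(|Z_t-a|\ge\nu\sigma_t^2\mid\F_{t-1})\ge\nu$ for every $\F_{t-1}$-measurable $a$.
\end{description}
In the GARCH case with i.i.d.\ innovations, the second part of (A2) holds for some $\nu$ exactly when $\eps_t^2$ is not constant. The procedure uses neither $\underline\sigma$ nor $\nu$.

Write $A_\theta(z)=\sum_i\alpha_iz^i$ and $B_\theta(z)=1-\sum_j\beta_jz^j$. Define the level $\mu(\theta)=\omega/B_\theta(1)$ and the power series $\psi(\theta)=A_\theta/B_\theta$. Starting (\ref{model}) from $X_t(\theta)=\mu(\theta)$, $t\le0$, gives the ARCH($\infty$) form
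\[
X_t(\theta)=\mu(\theta)+\sum_{i\ge1}\psi_i(\theta)Z_{t-i}.
\]
Forecasts depend on $\theta$ only through $(\mu,\psi)$, so we estimate this pair.

Fix $\rho,b\in(0,1)$ such that $\sum_j\beta_j\rho^{-j}\le b$ on $\Theta$. The norm $\|a\|_\rho=\sum_{i\ge0}|a_i|\rho^{-i}$ on power series is submultiplicative. Hence $\|B_\theta\|_\rho\le2$ and $\|1/B_\theta\|_\rho\le(1-b)^{-1}$, and $\|\psi(\theta)\|_\rho$ is bounded on $\Theta$. The scale of the series is measured by
\begin{equation}\label{W}
W_t=1+\sum_{i\ge1}\rho^iZ_{t-i},\qquad\text{so that}\qquad W_{t+1}=1-\rho+\rho W_t+\rho Z_t\ge\rho W_t .
\end{equation}
We have $v_t(\theta)\le\bar uW_t$ with $\bar u=g(0)+\overline g\max_\Theta\max\{\mu(\theta),\|\psi(\theta)\|_\rho\}$. Put $\bar s=1+\bar u$. The normalized lags
\[
\phi_t=(\rho^iZ_{t-i}/W_t)_{i\ge1}
\]
form a predictable sequence in $\ell^2$ with $\|\phi_t\|_2\le\|\phi_t\|_1\le1$.

Let $n=p+q+1$ and let $y_t$ consist of the first $n$ coordinates of $\phi_t$. For $I=[t_0,T]$, let $\lambda_I\in[0,|I|]$ be the smallest eigenvalue of
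\[
G_I=\sum_{t=t_0+2q+1}^Ty_ty_t^\top .
\]
This matrix does not involve $\theta$. The next result shows that it can replace the information matrix, even where the latter is singular.

\begin{theorem}\label{filter}
For every realization and all $\theta,\theta'\in\Theta$,
\[
\sqrt{\lambda_I}\,\|\psi(\theta)-\psi(\theta')\|_\rho
\le\frac{8n^{3/2}}{\rho(1-b)^2}\Bigl(\sum_{t\in I}\frac{\{X_t(\theta)-X_t(\theta')\}^2}{W_t^2}\Bigr)^{1/2}.
\]
\end{theorem}

Below, $c$ and $C$ denote positive constants that depend only on $p,q,\Theta,\rho,b,g,\kappa$ and, where (A2) is assumed, on $\underline\sigma$ and $\nu$. We write $\LL(m)=\log\log(16m)$, which exceeds 1 for $m\ge1$.

\section{Pointwise adaptive estimation}\label{Sproc}

The candidate intervals are $I_k=[T-m_k+1,T]$ with $m_k=2^k\le T$, $k=0,\dots,K$. Each has a nonrandom critical value $\zz_k\ge1$. We attach a confidence set to every interval and go back in time for as long as these sets have a common point.

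\subsection{Test of a parameter value on an interval}

For a vector $f$ in a Hilbert space let $[f]_\tau=f\min(1,\tau/\|f\|)$, with $[0]_\tau=0$. Given predictable instruments $f_t$ and numbers $V,\zz>0$, define
\begin{equation}\label{stat}
S_I(\theta;f,V,\zz)=\frac1{\bar s\sqrt{\kappa V\zz}}
\Bigl\|\sum_{t\in I}\Bigl(\Bigl[f_t\frac{Y_t^2}{W_t}\Bigr]_\tau-f_t\frac{v_t(\theta)}{W_t}\Bigr)\Bigr\|,
\qquad\tau=\bar s\sqrt{\kappa V/\zz}.
\end{equation}
We use the instruments $\phi_t$ for $\psi$ and $1/W_t$ for $\mu$. The level needs its own normalization because it is hard to learn when the volatility is high. Let $\ell_k$ be the largest integer $\ell\ge0$ such that
\[
4^{-\ell}m_k\ge\max\Bigl\{1,\sum_{t\in I_k}W_t^{-2}\Bigr\},
\]
and put
\[
H_k=2^{\ell_k},\qquad\zz_k'=\zz_k+2\log(1+\ell_k).
\]
Up to a factor 2, $H_k$ is a harmonic mean of $W_t$ over $I_k$, capped at $\sqrt{m_k}$. The confidence set is
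\[
\mathcal E_k=\bigl\{\theta\in\Theta:\ S_{I_k}(\theta;\phi,m_k,\zz_k)\le5,\ \ S_{I_k}(\theta;1/W,m_k/H_k^2,\zz_k')\le5\bigr\}.
\]

\subsection{Adaptive search}

\begin{description}
\item[(A) Set-up.] Choose the model (\ref{model}), the constants $\rho$ and $\kappa$, and the critical values.
\item[(B) Search.] Let $\widehat k$ be the largest $k$ for which $\mathcal E_0\cap\dots\cap\mathcal E_k$ is nonempty, and let $\widehat\theta$ be any measurably chosen point of that intersection. If $\mathcal E_0$ is empty, take any point of $\Theta$. The forecast is $\widehat\sigma_{T+1}^2=v_{T+1}(\widehat\theta)$.
\end{description}
In the GARCH case, the constraints defining $\mathcal E_k$ are convex in $(\omega,\alpha)$ for fixed $\beta$.

\subsection{Choice of critical values}

For a bound at confidence level $1-5e^{-x}$, $x\ge1$, we take
\begin{equation}\label{cva}
\zz_k=x+2\log(k+2).
\end{equation}
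For a bound on the moment of order $r>0$ we take
\begin{equation}\label{cvb}
\zz_k=1+(r+1)\log(m_K/m_k).
\end{equation}
In both cases $\zz_k/m_k$ is nonincreasing in $k$. Neither choice involves the unknown parameter or a simulation.

\section{Theoretical properties}\label{Stheory}

\subsection{Modeling bias and the confidence sets}

We measure the modeling bias of $\theta$ on $I_k$ by
\[
\Gamma_k(\theta)=\sum_{t\in I_k}\log\Bigl(1+\frac{\{\sigma_t^2-v_t(\theta)\}^2}{W_t^2}\Bigr).
\]
CHS assume i.i.d.\ innovations and use $\Delta_{I_k}(\theta)=\sum_{t\in I_k}\mathcal K(\sigma_t^2,v_t(\theta))$, where $\mathcal K(v,v')$ is the Kullback--Leibler divergence of the law of $\sqrt v\,\eps_t$ from that of $\sqrt{v'}\,\eps_t$. A bound on their bias implies a bound on ours.

\begin{lemma}\label{kl}
For i.i.d.\ innovations satisfying {\rm(A1)}, $\Gamma_k(\theta)\le C\Delta_{I_k}(\theta)$.
\end{lemma}

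The confidence set contains all parameters of small bias simultaneously.

\begin{theorem}\label{cover}
Under {\rm(A1)}, with probability at least $1-6e^{-\zz_k}$, the set $\mathcal E_k$ contains every $\theta\in\Theta$ with $\Gamma_k(\theta)\le\zz_k$.
\end{theorem}

Its size is measured by the loss
\[
d_k(\theta,\theta')=\|\psi(\theta)-\psi(\theta')\|_\rho+|\mu(\theta)-\mu(\theta')|/H_k .
\]
This loss is bounded by a constant. It controls the fitted volatility at every time, inside or outside the sample, because the ARCH($\infty$) form gives
\begin{equation}\label{fore}
|v_t(\theta)-v_t(\theta')|\le\overline g\,(W_t+H_k)\,d_k(\theta,\theta').
\end{equation}

\begin{theorem}\label{diam}
For every realization with $\lambda_{I_k}>0$ and all $\theta,\theta'\in\mathcal E_k$,
\[
d_k(\theta,\theta')\le C\,\frac{m_k}{\lambda_{I_k}}\sqrt{\zz_k'/m_k}.
\]
\end{theorem}

It remains to show that $\lambda_{I_k}$ is of order $m_k$. We call $I_k$ \emph{regular} if
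\begin{equation}\label{reg}
W_{T+1}\ge\rho^{m_k/2}\,W_{T+1-m_k}.
\end{equation}
This can be checked from the data. It holds if the scale did not fall over the interval. It also holds, whatever happens within the interval, if the initial scale is at most $\rho^{-m_k/2}$.

\begin{theorem}\label{excite}
Under {\rm(A1)} and {\rm(A2)} there is a constant $c_1>0$ such that, for $m_k\ge1/c_1$,
\[
\P\Bigl(I_k\text{ is regular},\ \min_\Theta\Gamma_k\le c_1m_k,\ \lambda_{I_k}<c_1m_k\Bigr)\le e^{-c_1m_k}.
\]
\end{theorem}

\subsection{The oracle result}

We say that $\theta$ satisfies the \emph{small modeling bias condition up to $k$} if
\begin{equation}\label{smb}
\Gamma_j(\theta)\le\zz_j\qquad\text{for }j=0,\dots,k.
\end{equation}
An oracle would use the longest interval for which such a $\theta$ exists. The following main theorem holds for all $k$ and $\theta$ at once, so both may depend on the realization.

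\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2)}. There are events $\Omega_0,\dots,\Omega_K$ with $\P(\Omega_j^c)\le7e^{-\zz_j}$ and the following property. On $\Omega_0\cap\dots\cap\Omega_k$, if $I_k$ is regular, every $\theta\in\Theta$ satisfying {\rm(\ref{smb})} obeys
\begin{equation}\label{oracle}
d_k(\widehat\theta,\theta)+\frac{|\widehat\sigma_{T+1}^2-v_{T+1}(\theta)|}{W_{T+1}+H_k}\le C\sqrt{\frac{\zz_k'}{m_k}}.
\end{equation}
\end{theorem}

The bound for $\psi$ is not multiplied by any scale of the series, so it has the same form in stable and explosive periods. The orders $p$ and $q$ need only be upper bounds for the true ones. For GARCH(1,1) we have $\psi_1=\alpha$ and $\psi_2=\alpha\beta$, so (\ref{oracle}) bounds $|\widehat\alpha-\alpha|+\alpha|\widehat\beta-\beta|$ uniformly down to $\alpha=0$.

\begin{remark}
If $I_k$ is not regular, then $|\widehat\sigma_{T+1}^2-v_{T+1}(\theta)|\le\bar uW_{T+1}\le\bar u\rho^{m_k/2}W_{T+1-m_k}$. For the forecast, regularity can thus be dropped at the cost of adding this term.
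\end{remark}

The two choices of critical values give the next two results. In the rest of this subsection (A1) and (A2) are assumed.

\begin{corollary}\label{prob}
Use {\rm(\ref{cva})}. With probability at least $1-5e^{-x}$, for all regular $I_k$ and all $\theta$ satisfying {\rm(\ref{smb})}, the left side of {\rm(\ref{oracle})} is at most
\begin{equation}\label{rate}
C\sqrt{\{x+\LL(m_k)\}/m_k}.
\end{equation}
Condition {\rm(\ref{smb})} holds in particular if $\Gamma_k(\theta)\le x$.
\end{corollary}

\begin{corollary}\label{mom}
Use {\rm(\ref{cvb})}. Fix $k$, a number $H\ge1$ and a possibly random $\theta\in\Theta$. Let $A$ be the event that {\rm(\ref{smb})} holds, that $H_j\le H$ for $j\le k$, and that all $I_j$ with $\sqrt{m_k}\le m_j\le m_k$ are regular. Put $d=\|\psi(\widehat\theta)-\psi(\theta)\|_\rho+|\mu(\widehat\theta)-\mu(\theta)|/H$. Then, with $C_r$ depending also on $r$,
\[
\E\,d^{\,r}\mathbf 1_A\le C_r\Bigl(\frac{\log(m_K/m_k)+\LL(H)}{m_k}\Bigr)^{r/2}.
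\]
\end{corollary}

The requirement $H_j\le H$ is void for $H=\sqrt{m_k}$. The forecast error divided by $W_{T+1}+H$ is at most $\overline g\,d$.

We now return to the hypothesis and the loss of CHS. Let $L_I(\theta)=-\frac12\sum_{t\in I}\{\log v_t(\theta)+Y_t^2/v_t(\theta)\}$, and let $\widetilde\theta_I$ maximize it over $\Theta$.

\begin{corollary}\label{source}
Let the innovations be i.i.d., and let $\E\Delta_{I_k}(\theta)\le\Delta$ for a fixed $k$ and $\theta$. Use {\rm(\ref{cva})}.

{\rm(i)} Outside an event of probability $5e^{-x}+C\Delta/x$, the bound {\rm(\ref{rate})} holds if $I_k$ is regular.

{\rm(ii)} Consider the GARCH case, with $(\F_t)$ generated by the observations. Let $\P_\theta$ be the law that agrees with $\P$ before $I_k$ and has $\sigma_t^2=v_t(\theta)$ on $I_k$. Suppose that $\E_\theta W_t^2\le\bar W$ for $t\in I_k$. For every $\pi\in(0,1)$ there are $x$ and $C'$, depending only on $\pi,\Delta,\bar W$ and the model constants, such that with probability at least $1-\pi$
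\[
L_{I_k}(\widetilde\theta_{I_k})-L_{I_k}(\widehat\theta)\le L_{I_k}(\widetilde\theta_{I_k})-L_{I_k}(\theta)+C'\LL(m_k).
\]
\end{corollary}

In (i), taking $x$ of order $\Delta/\pi+\log(e/\pi)$ gives a squared error of order $\{\Delta+\LL(m_k)\}/m_k$ at a fixed level $1-\pi$. Thus the dependence on $\Delta$ is linear, provided that $x$ is chosen to reflect the bias one is willing to tolerate. In (ii), the difference on the right is the loss of the oracle itself. Adaptation adds $\log\log m_k$ to it, in place of $\log m_K$.

\subsection{The price of adaptation}

The logarithms in Corollaries~\ref{prob} and~\ref{mom} are necessary even for a single break. The arguments are the mixture method of Spokoiny (1996) and the two-point method of Lepski (1990) and Brown and Low (1996).

Consider the GARCH case with standard normal innovations. Fix $\theta$ with $\alpha\ne0$, and $\epsilon_0\in(0,1/2]$ such that $\theta_\epsilon=((1+\epsilon)\omega,(1+\epsilon)\alpha,\beta)\in\Theta$ for $0\le\epsilon\le\epsilon_0$. Under $\P_{k,\epsilon}$, let $\sigma_t^2=v_t(\theta)$ for $t\le T-m_k$ and $\sigma_t^2=v_t(\theta_\epsilon)$ afterwards. Then $\Gamma_k(\theta_\epsilon)=0$. Write $\P_0$ for the case $\epsilon=0$. For an arbitrary estimator, let $R$ be either of the relative errors
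\[
|\widehat\sigma_{T+1}^2/\sigma_{T+1}^2-1|,\qquad\|\widehat\psi-\psi(\theta_\epsilon)\|_\rho/\|\psi(\theta_\epsilon)\|_\rho .
\]

\begin{theorem}\label{lower}
{\rm(i)} Let $\epsilon_k^2=(\log K)/(2m_k)$, and let $K\ge2$ be so large that $\epsilon_k\le\epsilon_0$ for $k>K/2$. At least one of the probabilities $\P_0(R\ge\epsilon_K/4)$ and $\P_{k,\epsilon_k}(R\ge\epsilon_k/4)$, $K/2<k\le K$, is at least $1/2-K^{-1/4}$.

{\rm(ii)} Let $r>0$, let $m_K/m_k$ exceed a constant depending only on $r$, and suppose that $\epsilon^2=r\log(m_K/m_k)/(8m_k)\le\epsilon_0^2$. If $\E_0R^r\le(m_km_K)^{-r/4}$, then $\E_{k,\epsilon}R^r\ge(\epsilon/2)^r/2$.
\end{theorem}

In (i), $\epsilon_k$ is of order $\sqrt{\LL(m_k)/m_k}$, as in (\ref{rate}). If $(1+\epsilon_0)\sum_i\alpha_i+\sum_j\beta_j<1$, then $\E W_t$ is bounded under all these laws. The normalization in (\ref{oracle}) is then bounded in probability and long intervals are regular with high probability, as explained below. Part (ii) shows that the term $\log(m_K/m_k)$ in Corollary~\ref{mom} cannot be removed.

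\section{Application to time-varying coefficients}\label{Sappl}

Suppose that $\sigma_t^2=g(X_t)$, where
\[
X_t=\omega(t)+\sum_{i=1}^p\alpha_i(t)Z_{t-i}+\sum_{j=1}^q\beta_j(t)X_{t-j},
\]
the initial values lie in $[0,\max_\Theta\mu]$, and $\theta(t)\in\Theta$ is any predictable sequence. The coefficients may jump and may react to past returns. Put
\[
\theta^*=\theta(T+1),\qquad\mathrm{osc}(m)=\max_{0\le i\le m}|\theta(T+1-i)-\theta^*|.
\]

\begin{corollary}\label{tv}
Assume {\rm(A1)} and {\rm(A2)} and use {\rm(\ref{cva})}. With probability at least $1-5e^{-x}$, for every regular $I_k$ with $2m_k\le T$ and $m_k\,\mathrm{osc}(2m_k)^2\le c\,\zz_k$,
\[
\|\psi(\widehat\theta)-\psi(\theta^*)\|_\rho+\frac{|\widehat\sigma_{T+1}^2-\sigma_{T+1}^2|}{W_{T+1}+H_k}\le C\sqrt{\frac{x+\LL(m_k)}{m_k}}.
\]
\end{corollary}

Take $K=\lfloor\log_2T\rfloor$ and fix $x$. If the last break occurred $m$ periods ago, the rate is $\sqrt{\LL(m)/m}$. If $\mathrm{osc}(m)=O\{(m/T)^s\}$, the choice $m_k\asymp(T^{2s}\log\log T)^{1/(2s+1)}$ gives the rate $(\log\log T/T)^{s/(2s+1)}$. The procedure knows neither $m$ nor $s$.

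In the two situations below, $I_k$ is regular with probability tending to one as $m_k\to\infty$, and $(W_{T+1}+H_k)/\sigma_{T+1}^2$ is bounded in probability. The rates then apply to the relative error $|\widehat\sigma_{T+1}^2/\sigma_{T+1}^2-1|$.

\emph{Stable and integrated series.} Let the family $(W_t)$ be tight. Regularity follows from $W_{T+1}\ge1$. For large $w$, Markov's inequality shows that with high probability $W_t\le w$ on at least half of $I_k$, and then $H_k\le\sqrt2\,w$.

\emph{Explosive series.} Consider GARCH(1,1) with i.i.d.\ innovations, $\alpha(t)\ge\underline\alpha>0$ and $\beta(t)\ge\underline\beta>0$. Suppose that $\E\log\eta_t>0$ for $\eta_t=\underline\alpha\eps_t^2+\underline\beta$. From $\sigma_{t+1}^2\ge\eta_t\sigma_t^2$ and $Y_t^2\le\sigma_{t+1}^2/\underline\alpha$ we get
\[
\frac{W_t}{\sigma_t^2}\le\underline\sigma^{-2}+\underline\alpha^{-1}\sum_{i=1}^{t-1}\frac{\rho^i}{\eta_{t-1}\cdots\eta_{t-i+1}},
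\]
which is tight by the strong law of large numbers. Also $\sigma_t^2\le CW_t$, as shown in the proof of Corollary~\ref{tv}. Since $\sigma_{T+1}^2/\sigma_{T+1-m_k}^2$ grows exponentially in $m_k$ and $H_k\le\sqrt{m_k}$, both claims follow.

\section{Conclusion}

A GARCH forecast can adapt to an unknown period of homogeneity at an iterated-logarithm cost, and this cost is unavoidable. Neither identification nor ergodicity is needed. The results concern the procedure of Section~\ref{Sproc}, not the likelihood ratio procedure of CHS. They require a known bound on the kurtosis, condition (A2), and functions $g$ and $h$ as in Section~\ref{Smodel}, which form a smaller class than that of CHS. The constants are not optimized, and we have not studied the numerical performance of the method.

\appendix
\section{Proofs}

Throughout, $U_t=Y_t^2/W_t$, $s_t=\sigma_t^2/W_t$ and $u_t(\theta)=v_t(\theta)/W_t\in[0,\bar u]$. We write $\E_{t-1}$ for conditioning on $\F_{t-1}$. By (A1), $\E_{t-1}U_t=s_t$ and $\E_{t-1}U_t^2\le\kappa s_t^2$.

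For two parameters $\theta,\theta'$, put $\delta_0=\mu(\theta)-\mu(\theta')$, $\delta=\psi(\theta)-\psi(\theta')$ and $\tilde\delta=(\rho^{-i}\delta_i)_{i\ge1}$. Then $\|\tilde\delta\|_2\le\|\delta\|_\rho$ and
\begin{equation}\label{D}
D_t:=X_t(\theta)-X_t(\theta')=\delta_0+W_t\langle\tilde\delta,\phi_t\rangle .
\end{equation}
For the interval $I$ under consideration, let $Q=\sum_{t\in I}D_t^2/W_t^2$. We also use the standard inequality
\begin{equation}\label{ent}
\mathrm{KL}(P\,\|\,P')\ge P(A)\log\{1/P'(A)\}-\log2,
\end{equation}
valid for any two probability measures and any event $A$.

\begin{proof}[Proof of Theorem~\ref{filter}]
The polynomial $N=A_\theta B_{\theta'}-A_{\theta'}B_\theta$ has degree at most $n-1$ and no constant term, and $\delta=N/(B_\theta B_{\theta'})$. Put
\[
F=(1-z)B_\theta B_{\theta'},\qquad J=F\delta=(1-z)N,\qquad\tilde J=(\rho^{-i}J_i)_{i=1}^n .
\]
The degree of $F$ is at most $2q+1$, and $\|F\|_\rho\le8/\rho$. Since $F(1)=0$, filtering by $F$ removes $\delta_0$:
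\[
\sum_{i=0}^{2q+1}F_iD_{t-i}=\sum_{i=1}^nJ_iZ_{t-i}=W_t\langle\tilde J,y_t\rangle .
\]
By (\ref{W}), $W_t\ge\rho^iW_{t-i}$. Hence $|\langle\tilde J,y_t\rangle|\le\sum_i|F_i|\rho^{-i}|D_{t-i}|/W_{t-i}$. Minkowski's inequality over $t_0+2q+1\le t\le T$ gives
\[
\sqrt{\lambda_I}\,\|\tilde J\|_2\le\|F\|_\rho\sqrt Q .
\]
Next, $N_i=-\sum_{j>i}J_j$, so $|N_i|\rho^{-i}\le\|J\|_\rho$. It follows that $\|N\|_\rho\le n\|J\|_\rho\le n^{3/2}\|\tilde J\|_2$. Finally, $\|\delta\|_\rho\le(1-b)^{-2}\|N\|_\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{kl}]
Let $\varrho=\sigma_t^2/v_t(\theta)$. Then $|s_t-u_t(\theta)|\le\bar u|\varrho-1|$. By scale invariance and Bernoulli's inequality, it suffices to show that $\log\{1+(\varrho-1)^2\}\le C\mathcal K(\varrho,1)$.

Let $P$ and $P'$ be the laws of $\sqrt\varrho\,\eps_t$ and $\eps_t$. We have $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathcal K(\varrho,1)$. The Cauchy--Schwarz inequality then gives
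\[
(\varrho-1)^2=\Bigl(\int y^2(dP-dP')\Bigr)^2\le2\kappa(1+\varrho^2)\,\mathcal K(\varrho,1).
\]
This settles the case $\varrho\le\varrho_0$ for any fixed $\varrho_0$. The event $A=\{y^2>\varrho/2\}$ has $P(A)\ge1/(4\kappa)$ by the Paley--Zygmund inequality, and $P'(A)\le2/\varrho$. By (\ref{ent}), $\mathcal K(\varrho,1)\ge(\log\varrho)/(8\kappa)$ for $\varrho>\varrho_0(\kappa)$. For $\varrho\ge1$ we have $\log\{1+(\varrho-1)^2\}\le2\log\varrho$, which completes the proof.
\end{proof}

The proof of Theorem~\ref{cover} uses the following consequence of Theorem 3.4 of Pinelis (1994). If $M_t$ are martingale differences in a separable Hilbert space with $\|M_t\|\le\tau$ and $\sum_t\E_{t-1}\|M_t\|^2\le w^2$ almost surely, then
\begin{equation}\label{pin}
\P\Bigl(\Bigl\|\sum_tM_t\Bigr\|>w\sqrt{2\zz}+\tfrac23\tau\zz\Bigr)\le2e^{-\zz}.
\end{equation}

\begin{lemma}\label{dev}
Assume {\rm(A1)}. Let $f_t$ be predictable and let $V,\zz>0$ be nonrandom. With probability at least $1-2e^{-\zz}$ the following holds: if $\sum_{t\in I_k}\|f_t\|^2\le V$, then $S_{I_k}(\theta;f,V,\zz)\le5$ for every $\theta$ with $\Gamma_k(\theta)\le\zz$.
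\end{lemma}

\begin{proof}
Put $w=\bar s\sqrt{\kappa V}$, so that $\tau=w/\sqrt\zz$. Let $\chi_t$ be the indicator of the predictable event that $s_t\le\bar s$ and $\sum_{i\in I_k,\,i\le t}\|f_i\|^2\le V$. Define
\[
M_t=\chi_t\bigl([f_tU_t]_\tau-\E_{t-1}[f_tU_t]_\tau\bigr),\qquad t\in I_k .
\]
Both terms in the bracket are nonnegative multiples of $f_t$ of norm at most $\tau$, so $\|M_t\|\le\tau$. Also $\sum_t\chi_t\|f_t\|^2\E_{t-1}U_t^2\le w^2$. By (\ref{pin}), $\|\sum_tM_t\|\le(\sqrt2+2/3)w\sqrt\zz$ with probability at least $1-2e^{-\zz}$. This event does not involve $\theta$.

Since $(a-\tau)_+\le a^2/(4\tau)$, the truncation bias satisfies
\[
\sum_t\chi_t\bigl\|\E_{t-1}[f_tU_t]_\tau-f_ts_t\bigr\|=\sum_t\chi_t\E_{t-1}(\|f_t\|U_t-\tau)_+\le\frac{w^2}{4\tau}=\frac{w\sqrt\zz}4 .
\]

Now suppose that $\sum_t\|f_t\|^2\le V$, so that $\chi_t=\mathbf 1(s_t\le\bar s)$, and that $\Gamma_k(\theta)\le\zz$. Put $\xi_t=\min\{1,|s_t-u_t(\theta)|\}$. By concavity of the logarithm, $\sum_t\xi_t^2\le\zz/\log2$. If $s_t\le\bar s$, then $\|f_t\{s_t-u_t(\theta)\}\|\le\bar s\|f_t\|\xi_t$. If $s_t>\bar s$, then $\xi_t=1$, and the whole $t$-th summand in (\ref{stat}) has norm at most $\tau\xi_t^2+\bar s\|f_t\|\xi_t$. As $\kappa\ge1$, these two kinds of terms contribute at most
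\[
\bar s\sqrt{V\zz/\log2}+\tau\zz/\log2\le\{(\log2)^{-1/2}+(\log2)^{-1}\}\,w\sqrt\zz .
\]
The lemma follows from $\sqrt2+\frac23+\frac14+(\log2)^{-1/2}+(\log2)^{-1}<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cover}]
Apply Lemma~\ref{dev} with $f_t=\phi_t$, $V=m_k$ and $\zz=\zz_k$. For each $\ell\ge0$, apply it also with $f_t=1/W_t$, $V=4^{-\ell}m_k$ and $\zz=\zz_k+2\log(1+\ell)$. The condition on $\sum_t\|f_t\|^2$ holds in the first application and for $\ell=\ell_k$. The total failure probability is at most $2(1+\pi^2/6)e^{-\zz_k}\le6e^{-\zz_k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{diam}]
Let $I=I_k$, $m=m_k$, $V=m/H_k^2$ and $\Lambda=m/\lambda_I\ge1$. Put
\[
e=\sqrt m\,d_k(\theta,\theta')=\sqrt m\,\|\delta\|_\rho+\sqrt V\,|\delta_0|.
\]
The truncated terms in (\ref{stat}) do not depend on $\theta$. Subtracting the constraints for $\theta$ and $\theta'$ therefore gives, with $\Delta u_t=u_t(\theta)-u_t(\theta')$,
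\[
\Bigl\|\sum_{t\in I}\phi_t\,\Delta u_t\Bigr\|\le10\bar s\sqrt{\kappa m\zz_k},\qquad
\Bigl|\sum_{t\in I}W_t^{-1}\Delta u_t\Bigr|\le10\bar s\sqrt{\kappa V\zz_k'}.
\]
By the lower bound on the slope of $g$ and by (\ref{D}),
\begin{equation}\label{Qup}
\underline g\,Q\le\sum_{t\in I}\frac{D_t}{W_t}\,\Delta u_t\le10\bar s\sqrt{\kappa\zz_k'}\;e .
\end{equation}

For the converse, put $V_0=\sum_{t\in I}W_t^{-2}$. Maximality of $\ell_k$ gives $\sqrt V\le2+2\sqrt{V_0}$. By (\ref{D}), $\sqrt{V_0}\,|\delta_0|\le\sqrt Q+\sqrt m\,\|\delta\|_\rho$. Using Theorem~\ref{filter} and $|\delta_0|\le C$, we obtain
\[
e\le3\sqrt m\,\|\delta\|_\rho+2\sqrt Q+2|\delta_0|\le C(\sqrt{\Lambda Q}+1).
\]
Together with (\ref{Qup}) this yields $e^2\le C(\Lambda\sqrt{\zz_k'}\,e+1)$. Hence $e\le C\Lambda\sqrt{\zz_k'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{excite}]
Let $I=I_k=[t_0,T]$ and $m=m_k$. We work on the event that $I$ is regular and $\Gamma_k(\theta)\le\eta m$ for some $\theta$. The small constant $\eta$ is fixed in Step 3, and $C$ does not depend on it. All exceptional events below have unconditional probability at most $e^{-cm}$, where $c$ may depend on $\eta$.

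Let $\mathcal J=\{t\in I:s_t>\bar s\}$. For $t\in\mathcal J$, the number $a=s_t-u_t(\theta)$ exceeds 1 and $1+s_t\le\bar s+a$. Hence $1+\log(1+s_t)\le C\log(1+a^2)$, and
\begin{equation}\label{exc}
|\mathcal J|+\sum_{t\in\mathcal J}\log(1+s_t)\le C\eta m .
\end{equation}

\emph{Step 1: the volatility is often comparable to $W_t$.} We have $1/W_t\le s_t/\underline\sigma^2$ and $Z_t\le Y_t^2$. By (\ref{W}) and Bernoulli's inequality,
\[
\frac{W_{t+1}}{\rho W_t}\le1+\frac{s_t}{\rho\underline\sigma^2}+U_t\le(1+s_t)^C(1+U_t).
\]
By (\ref{reg}), the product of the left sides over $t\in I$ is at least $\rho^{-m/2}$. The product $\prod_{t\in I}(1+U_t)/(1+s_t)$ has mean one, so it is at most $\rho^{-m/4}$ outside an event of probability $\rho^{m/4}$. Consequently
\[
\sum_{t\in I}\log(1+s_t)\ge3\gamma m
\]
for a constant $\gamma\in(0,1)$ that does not depend on $\eta$. Let $\mathcal A=\{t\in I:s_t\ge\gamma\}$. By (\ref{exc}), the last sum is at most $C\eta m+\gamma m+|\mathcal A|\log(1+\bar s)$. If $C\eta\le\gamma$, then $|\mathcal A|\ge\gamma'm$ with $\gamma'=\gamma/\log(1+\bar s)$.

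\emph{Step 2: the scale seldom jumps.} Call $t\in I$ a jump if $U_t>\bar s/\eta$. For $t\notin\mathcal J$ this has conditional probability at most $\eta$. By the Azuma--Hoeffding inequality and (\ref{exc}), there are at most $C\eta m$ jumps outside an event of probability $e^{-\eta^2m/2}$. At all other times of $I$, $W_{t+1}\le W_t+Y_t^2\le(1+\bar s/\eta)W_t$.

\emph{Step 3: one direction.} Put $\zeta=\frac12\rho^n\nu\gamma(1+\bar s/\eta)^{-n}<1$. Fix a nonrandom unit vector $w\in\mathbb R^n$, and let $i$ maximize $\zeta^i|w_i|$. Then
\[
|w_j|\le\zeta|w_i|\quad(j<i),\qquad|w_i|\ge\zeta^n/\sqrt n .
\]
For a suitable $\F_{t-1}$-measurable $a_t$, which collects the terms with $j>i$,
\begin{equation}\label{split}
\langle w,y_{t+i}\rangle=\sum_{j<i}w_j\phi_{t+i,j}+w_i\rho^i\,\frac{Z_t-a_t}{W_{t+i}}.
\end{equation}
The first sum is at most $\zeta|w_i|$ in absolute value, because $\|\phi_{t+i}\|_1\le1$.

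The event $\{t\in\mathcal A\}$ is predictable. By (A2) and the Azuma--Hoeffding inequality, outside an event of probability $e^{-\eta^2m/2}$, at least $\nu|\mathcal A|-\eta m$ times $t\in\mathcal A$ satisfy $|Z_t-a_t|\ge\nu\sigma_t^2\ge\nu\gamma W_t$. From these, discard the at most $n+2q+1$ times with $t+i\notin[t_0+2q+1,T]$. Discard also the at most $Cn\eta m$ times for which one of $t,\dots,t+i-1$ is a jump. We now fix $\eta$ so small that, for all large $m$, at least $\nu\gamma'm/2$ times remain.

For each remaining time, $W_{t+i}\le(1+\bar s/\eta)^nW_t$, so the last term in (\ref{split}) is at least $2\zeta|w_i|$ in absolute value. Hence $|\langle w,y_{t+i}\rangle|\ge\zeta^{n+1}/\sqrt n$, and
\[
w^\top G_Iw\ge c_2m,\qquad c_2=\nu\gamma'\zeta^{2n+2}/(2n).
\]

\emph{Step 4: all directions.} Since $\|G_I\|\le m$, the map $w\mapsto w^\top G_Iw$ is $2m$-Lipschitz on the unit sphere. Apply Step 3 to a $c_2/4$-net of the sphere, whose size does not depend on $m$. For large $m$, this gives $\lambda_I\ge c_2m/2$ outside an event of probability $Ce^{-cm}$, where $C$ may now depend on the fixed $\eta$. The theorem follows for a sufficiently small $c_1\le\min(\eta,c_2/2)$.
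\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\zz_j>c_1m_j$, let $\Omega_j$ be the event of Theorem~\ref{cover}. Otherwise $m_j\ge1/c_1$, and we also remove from $\Omega_j$ the event of Theorem~\ref{excite}, whose probability is at most $e^{-c_1m_j}\le e^{-\zz_j}$. Thus $\P(\Omega_j^c)\le7e^{-\zz_j}$.

By (\ref{fore}) it suffices to bound $d_k(\widehat\theta,\theta)$. If $\zz_k>c_1m_k$, the bound holds because $d_k\le C$. Let $\zz_k\le c_1m_k$, and work on $\Omega_0\cap\dots\cap\Omega_k$. By (\ref{smb}), $\theta\in\mathcal E_0\cap\dots\cap\mathcal E_k$. Therefore $\widehat k\ge k$ and $\widehat\theta\in\mathcal E_k$. As $I_k$ is regular and $\Gamma_k(\theta)\le c_1m_k$, we have $\lambda_{I_k}\ge c_1m_k$. Theorem~\ref{diam} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{prob}]
We have $7\sum_{j\ge0}e^{-x}(j+2)^{-2}\le5e^{-x}$. Since $\ell_k\le k/2$, we also have $\zz_k'\le x+4\log(k+2)\le C\{x+\LL(m_k)\}$. The last claim follows from $\Gamma_j\le\Gamma_k$ for $j\le k$.
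\end{proof}

\begin{proof}[Proof of Corollary~\ref{mom}]
Put $\Lambda=\log(m_K/m_k)+\LL(H)$. On $A$, for $j\le k$, we have $d\le d_j(\widehat\theta,\theta)$ and $\zz_j'\le C_r(1+k-j)\Lambda$. Moreover, $\P(\Omega_j^c)\le7(m_j/m_k)^{r+1}$. If all of $\Omega_0,\dots,\Omega_k$ occur, then $d^2\le C_r\Lambda/m_k$ by Theorem~\ref{main}. Otherwise, let $i\le k$ be the first index for which $\Omega_i$ fails.

The indices with $m_i<2\sqrt{m_k}$ have total probability at most $C_rm_k^{-(r+1)/2}$, and for them we use $d\le C$. For any other $i$ the interval $I_{i-1}$ is regular on $A$, and Theorem~\ref{main} at $i-1$ gives
\[
d^2\le C_r(2+k-i)2^{k-i}\Lambda/m_k .
\]
These indices contribute at most $C_r(\Lambda/m_k)^{r/2}\sum_{l\ge0}\{(2+l)2^l\}^{r/2}2^{-(r+1)l}$, and the series converges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{source}]
(i) Lemma~\ref{kl} and Markov's inequality give $\P(\Gamma_k(\theta)>x)\le C\Delta/x$. Apply Corollary~\ref{prob}.

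(ii) We change the measure, as CHS do. By the chain rule, the divergence of the law of the sample under $\P$ from its law under $\P_\theta$ is $\E\Delta_{I_k}(\theta)\le\Delta$. By (\ref{ent}), it is enough to prove $L_{I_k}(\theta)-L_{I_k}(\widehat\theta)\le C'\LL(m_k)$ outside an event of $\P_\theta$-probability $\pi'=\exp\{-(\Delta+\log2)/\pi\}$.

Write $m=m_k$, $v_t=v_t(\theta)$ and $\widehat v_t=v_t(\widehat\theta)$; both are at least $\min_\Theta\omega$. Use (\ref{D}) for the pair $(\widehat\theta,\theta)$ and put $e=|\delta_0|+\|\delta\|_\rho$. Then $D_t=\langle(\delta_0,\tilde\delta),\Phi_t\rangle$, where $\Phi_t=(1,W_t\phi_t)$ has norm at most $W_t$. From $\log(\widehat v_t/v_t)\le D_t/v_t$ we get
\[
2\{L_{I_k}(\theta)-L_{I_k}(\widehat\theta)\}
\le\sum_{t\in I_k}\Bigl\{\Bigl(1-\frac{Y_t^2}{v_t}\Bigr)\frac{D_t}{v_t}+\frac{Y_t^2}{v_t}\frac{D_t^2}{v_t\widehat v_t}\Bigr\}
\le\sqrt m\,e\,\Xi_1+Cme^2\,\Xi_2,
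\]
where
\[
\Xi_1=m^{-1/2}\Bigl\|\sum_{t\in I_k}\Bigl(1-\frac{Y_t^2}{v_t}\Bigr)\frac{\Phi_t}{v_t}\Bigr\|,\qquad
\Xi_2=m^{-1}\sum_{t\in I_k}\frac{Y_t^2}{v_t}W_t^2 .
\]
By orthogonality of martingale differences, $\E_\theta\Xi_1^2\le C\bar W$. Also $\E_\theta\Xi_2\le\bar W$. The harmonic mean is at most the arithmetic mean, so $\E_\theta H_k^2\le\bar W$. The interval $I_k$ is irregular with $\P_\theta$-probability at most $\P_\theta(W_{T+1-m}>\rho^{-m/2})\le\bar W\rho^m$.

Under $\P_\theta$, conditions (A1) and (A2) hold, with $\underline\sigma^2$ replaced by $\min(\underline\sigma^2,\min_\Theta\omega)$, and $\Gamma_k(\theta)=0$. Take $x=\log(15/\pi')$. By Markov's inequality, $\Xi_1+\Xi_2+H_k\le C'$ outside an event of probability $\pi'/3$. If $\bar W\rho^m\le\pi'/3$, Corollary~\ref{prob} gives $e\le H_kd_k(\widehat\theta,\theta)\le C'\sqrt{\LL(m)/m}$ outside a further event of probability $2\pi'/3$. Otherwise $m$ is bounded, and the same inequality follows from $e\le C$. Substitution proves the claim.
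\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We have $v_t(\theta_\epsilon)=(1+\epsilon)v_t(\theta)$ and $\psi(\theta_\epsilon)=(1+\epsilon)\psi(\theta)$. The variables $Y_t/\sqrt{v_t(\theta)}$ determine the sample. Under $\P_{k,\epsilon}$ they are independent centered normal, with variance $1+\epsilon$ on $I_k$ and 1 elsewhere. A Gaussian integral shows that the densities $p_{k,\epsilon}=d\P_{k,\epsilon}/d\P_0$ satisfy
\begin{equation}\label{chi}
\E_0\,p_{j,\epsilon}\,p_{k,\epsilon'}=(1-\epsilon\epsilon')^{-\min(m_j,m_k)/2}\le\exp\{\epsilon\epsilon'\min(m_j,m_k)\}.
\end{equation}
Let $A_\epsilon$ be the event that the estimate is within relative distance $\epsilon/4$ of $v_{T+1}(\theta)$, or of $\psi(\theta)$ for the second loss. Under $\P_0$, $A_\epsilon=\{R<\epsilon/4\}$. Under $\P_{k,\epsilon}$, on $A_\epsilon$ we have $R\ge(3\epsilon/4)/(1+\epsilon)\ge\epsilon/2$.

(i) Let $\bar\P$ be the average of the $n_K\ge K/2$ laws $\P_{k,\epsilon_k}$. Put $a=\frac12\log K$. By (\ref{chi}) and convexity of the exponential function,
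\[
\chi^2(\bar\P,\P_0)\le n_K^{-2}\sum_{j,k}\bigl\{\exp(a2^{-|j-k|/2})-1\bigr\}
\le n_K^{-2}e^a\sum_{j,k}2^{-|j-k|/2}\le\frac{6e^a}{n_K}\le\frac{12}{\sqrt K}.
\]
The total variation distance is therefore at most $2K^{-1/4}$. Hence $\P_0(A_{\epsilon_K}^c)+\bar\P(A_{\epsilon_K})\ge1-2K^{-1/4}$. The claim follows because $A_{\epsilon_K}\subset A_{\epsilon_k}$.

(ii) For large $m_K/m_k$ we have $m_k\epsilon^2\ge1$. Markov's inequality then gives $\P_0(A_\epsilon^c)\le4^r(m_k/m_K)^{r/4}$. By (\ref{chi}) and the Cauchy--Schwarz inequality,
\[
\P_{k,\epsilon}(A_\epsilon^c)^2\le\P_0(A_\epsilon^c)\,e^{m_k\epsilon^2}\le4^r(m_k/m_K)^{r/8}\le1/4 .
\]
Thus $\P_{k,\epsilon}(R\ge\epsilon/2)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{tv}]
Put $e_t=|X_t-X_t(\theta^*)|/W_t$. Subtract the two recursions and use $W_{t-j}\le\rho^{-j}W_t$, $Z_{t-i}\le\rho^{-i}W_t$ and $X_t(\theta^*)\le CW_t$. This gives
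\[
e_t\le b\max_{1\le j\le q}e_{t-j}+C|\theta(t)-\theta^*|.
\]
A first induction shows that $e_t\le C$ for all $t$, and hence $\sigma_t^2\le CW_t$. A second one shows that $e_t\le C\,\mathrm{osc}(2m_k)+Cb^{(t-T+2m_k)/q}$ for $T-2m_k<t\le T+1$. Therefore
\begin{equation}\label{tvb}
\{s_t-u_t(\theta^*)\}^2\le C_2\{\mathrm{osc}(2m_k)^2+b^{2m_k/q}\},\qquad T+1-m_k\le t\le T+1,
\end{equation}
for a constant $C_2$.

The left side of the asserted inequality is bounded, so we may assume that $m_k$ is large enough for $C_2b^{2m_k/q}\le1/(2m_k)$. With $c=1/(2C_2)$, the right side of (\ref{tvb}) is at most $\zz_k/m_k$. Hence $\Gamma_j(\theta^*)\le m_j\zz_k/m_k\le\zz_j$ for $j\le k$, which is (\ref{smb}). Apply Corollary~\ref{prob} to $\theta^*$ and add the error (\ref{tvb}) at $t=T+1$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D.W.K. (2001). Testing when a parameter is on the boundary of the maintained hypothesis. \emph{Econometrica} 69, 683--734.

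Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 307--327.

Brown, L.D. and M.G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

Catoni, O. and I. Giulini (2018). Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. arXiv:1802.04308.

\v C\'\i\v zek, P., W. H\"ardle and V. Spokoiny (2009). Adaptive pointwise estimation in time-inhomogeneous conditional heteroscedasticity models. \emph{Econometrics J.} 12, 248--271. Theorem numbers refer to arXiv:0903.4620.

Dahlhaus, R. and S. Richter (2023). Adaptation for nonparametric estimators of locally stationary processes. \emph{Econometric Theory} 39. arXiv:1902.10381.

Dahlhaus, R. and S. Subba Rao (2006). Statistical inference for time-varying ARCH processes. \emph{Ann. Statist.} 34, 1075--1114.

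Engle, R.F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.

Francq, C. and J.-M. Zako\"\i an (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. \emph{Econometrica} 80, 821--861.

Fryzlewicz, P., T. Sapatinas and S. Subba Rao (2008). Normalized least-squares estimation in time-varying ARCH models. \emph{Ann. Statist.} 36, 742--786.

Goldenshluger, A. and A. Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 135--170.

Huang, C. and K. Wang (2025). A stability principle for learning under nonstationarity. \emph{Oper. Res.} 73, 3044--3064.

Jensen, S.T. and A. Rahbek (2004). Asymptotic inference for nonstationary GARCH. \emph{Econometric Theory} 20, 1203--1226.

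Karmakar, S., S. Richter and W.B. Wu (2022). Simultaneous inference for time-varying models. \emph{J. Econometrics} 227, 408--428.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

Li, Y., C. Lyu and R. Wang (2026). Adaptive window selection for financial risk forecasting. arXiv:2603.01157.

Ling, S. (2007). Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. \emph{J. Econometrics} 140, 849--873.

Ljung, L. (1999). \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall.

Mazzetto, A. and E. Upfal (2023). An adaptive algorithm for learning with unknown distribution drift. \emph{Adv. Neural Inf. Process. Syst.} 36.

Mercurio, D. and V. Spokoiny (2004). Statistical inference for time-inhomogeneous volatility models. \emph{Ann. Statist.} 32, 577--602.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

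Simchowitz, M., H. Mania, S. Tu, M.I. Jordan and B. Recht (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{Proc. 31st Conference on Learning Theory}.

Spokoiny, V. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 2477--2498.

Spokoiny, V. (2009). Multiscale local change point detection with applications to value-at-risk. \emph{Ann. Statist.} 37, 1405--1436.

Stamouli, C., I. Ziemann and G.J. Pappas (2024). Rate-optimal non-asymptotics for the quadratic prediction error method. arXiv:2404.07937.

Stock, J.H. and J.H. Wright (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.

}

\end{document}
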